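# THE CLUTTERS WHOSE MINIMUM WEIGHT CAN BE INCREASED GREEDILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elements of a clutter have positive weights that can be raised at nondecreasing convex piecewise linear costs, and every member has to reach a target weight. For spanning trees, an optimal solution can always be raised to an optimal solution for any larger target. We determine all clutters that have this property for all such data. They are obtained by substitution from three kinds of families: bases of matroids, graphs with inverted cliques, and blockers of bipartite graphs with inverted cliques. The same list describes the nonatomic congestion games with one population that are immune to Braess's paradox.

**Keywords:** Minimum weight spanning trees, greedy algorithm, clutters, blocking polyhedra, Braess's paradox.

## 1. INTRODUCTION

Let 𝒞 be a *clutter* on a finite set E. This is a family of nonempty sets with union E, called *members*, none of which contains another. Each element e has an original weight w⁰ₑ > 0. Raising it to wₑ costs cₑ(wₑ), where cₑ is nondecreasing, convex, piecewise linear and zero at w⁰ₑ. For a target λ, we seek the cheapest weights under which every member weighs at least λ.

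We call 𝒞 *greedy* if, for all such data and all λ < λ′, every optimal solution for λ can be raised to an optimal solution for λ′. Our problem is to find all greedy clutters.

Frederickson and Solis-Oba treated spanning trees [11] and matroids [12] with linear costs; see also [1]. Baïou and Barahona [2] treated spanning trees with convex costs. Their algorithm never lowers a weight, and it is optimal because the loads of a dual packing of trees never have to decrease either. We show exactly how far this argument extends. The following clutters will be called *basic*.

**(a)** The bases of a matroid.

**(b)** A *graph with inverted cliques*. Let H be a simple graph on E without isolated vertices. Let Q₁,…,Q_k, k ≥ 0, be disjoint cliques with at least three vertices each. We require that whenever two different vertices of Qᵢ have neighbors c and c′ outside Qᵢ, then c and c′ are distinct and adjacent. Put σ(v) = Qᵢ − v for v ∈ Qᵢ, and σ(v) = {v} for the other vertices. The members are the sets σ(u) ∪ σ(v) for the edges uv of H.

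**(c)** The blocker, that is, the family of minimal transversals, of a *bipartite* clutter of type (b). Here bipartite means that deleting all but one vertex of each Qᵢ always leaves a bipartite graph.

With k = 0 we get the edges of any graph and the minimal vertex covers of any bipartite graph. A triangular prism with one inverted triangle gives {123, 23a, 13b, 12c, ab, ac, bc}.

To *substitute* a clutter 𝒟 on new elements for an element e is to replace e, in each member containing it, by a member of 𝒟 in all possible ways. Our result is the following (Theorem 1).

*A clutter is greedy if and only if it is obtained from basic clutters by substitution. These are also exactly the clutters that are immune to Braess's paradox with one population.*

Series-parallel networks are known to be those where greedy augmentation gives minimum cost flows [4], and those without Braess's paradox [15]. Fujishige et al. [13] proved that matroids are immune. They also proved that, with at least two populations, only matroids are immune under every way of overlapping the strategy sets. Further sufficient conditions appear in [9].

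The closest work is by Chen, Wang and Yu [8]. They characterize immunity, also for several populations, by a series-parallel condition on matroids derived from incidence matrices of strategies. Our Lemmas 1, 3 and 4 give a criterion of that kind for one population, and we do not claim it as new. Our contribution is the explicit list of the clutters that satisfy it.

Section 2 derives the criterion from linear programming. Section 3 studies the faces of a clutter and shows that the basic clutters satisfy the criterion. Section 4 describes a single face, and Section 5 shows how the faces fit together.

We close this section with notation. Sets are identified with incidence vectors, and families with their convex hulls. We write x(A) = Σ_{e∈A} xₑ and K·𝒟 = {K ∪ C : C ∈ 𝒟}.

For w > 0, the family F(w) of minimum weight members is a *face*. It is *full* if its support, the union of its members, is E. A face *covers* its facets. We often use the following property of polytopes.

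**(S)** Let G be a face of F. An inequality that is tight on G, and valid on all faces of F that cover G, is valid on F.

A set M is a *module* if (A∖M) ∪ (B∩M) is a member whenever the members A and B both meet M. A clutter with |E| ≥ 3 is *prime* if it has no module with 1 < |M| < |E|. Every clutter has a canonical decomposition by substitution into prime clutters, clutters with one member, and clutters of singletons [16]. The prime ones are its *pieces*. The sets substituted for the elements of a piece are its *blocks*, and their union is its *support*.

A face of a substitution is a substitution of faces. So each piece of a face arises from a face of one of the substituted clutters. Taking blockers commutes with substitution.

## 2. INCREASING THE MINIMUM WEIGHT: A LINEAR PROGRAM

### 2.1. Optimality conditions

Our problem is

(1) minimize Σ cₑ(wₑ) subject to w(C) ≥ λ for C ∈ 𝒞, w ≥ w⁰.

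As in [2], this is a linear program whose dual variables y_C give a load x = Σ y_C C. Let c⁻ and c⁺ be the left and right derivatives, with c⁻(w⁰) = 0. A vector w ≥ w⁰ with minimum weight λ is optimal if and only if there is an x with

(2) x ∈ cone F(w), c⁻(w) ≤ x ≤ c⁺(w).

On the linear span of a face F, let τ be the linear form equal to 1 on F. It is the value of the packing. The criterion is the following.

**(P)** For every face F, every point of the affine hull aff F with inclusionwise minimal support is nonnegative.

A *network* will mean a two-terminal series-parallel network, directed from source to sink. It is described by a tree of alternating series nodes, whose children are *factors*, and parallel nodes, whose children are *branches*. We write S·T and S|T for the two compositions. A *subnetwork* is a union of children of one node. If the root is not a series node, the whole network counts as the only root factor.

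**Lemma 1.** *Condition (P) holds if and only if every face F has a network on its support, and numbers sₑ > 0, such that*

aff F = {(sₑfₑ) : f is a unit flow, with arbitrary signs}.

*In this case*

(3) *for each d ∈ aff F there is d′ ∈ aff F with 0 ≤ d′ ≤ max(d, 0).*

*Proof.* The coordinate hyperplanes of the support cut aff F into regions. The vertices of this arrangement are the points of minimal support. Under (P) the positive region is therefore the only bounded one.

The number of bounded regions is the beta invariant of the matroid of the forms xₑ and τ on span F [18]. A matroid with beta invariant one is series-parallel [6], and its real representation is unique up to row operations and scaling [7]. So, after scaling, span F is the circulation space of a series-parallel graph. Deleting the edge of τ gives a network [10]. Its positive unit flows form a bounded region, so the scale factors are positive.

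Conversely, a unit flow decomposes, without cancellation, into cycles and simple source-sink paths. In a network all such paths are directed forward. This gives (P) and (3). □

### 2.2. The greedy step

Let w be optimal, with minimum weight λ. Solve

(4) minimize c⁺(w)v subject to min{v(C) : C ∈ F(w)} = 1, v ≥ 0.

For spanning trees this is the strength problem used in [2]. A greedy step moves along v until it reaches a breakpoint or a new minimum member.

**Lemma 2.** *Under (P), every greedy step preserves optimality, and 𝒞 is greedy.*

*Proof.* Put F = F(w), and take a componentwise maximal x satisfying (2). We claim that x maximizes τ over the points of cone F below c⁺(w).

Otherwise there are feasible directions d at x with τ(d) = 1. Take one of least Euclidean norm. For small ε > 0, the point x + εd is in the relative interior of cone G for a face G, and d ∈ aff G. Take d′ from (3) for G. Moving d slightly towards d′ keeps it feasible, and reduces its norm unless d = d′. So d ≥ 0, which contradicts the maximality of x.

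Thus x is optimal for the dual of (4). Hence xₑ = cₑ⁺(wₑ) whenever vₑ > 0, and v(C) = 1 for the members in the packing. So x satisfies (2) during the whole step.

Finally, the targets in [λ, λ′] that have an optimal solution above w form a closed set, since weights can be truncated at max(wₑ, λ′). By the step just proved, its largest element is λ′. □

### 2.3. Braess's paradox

Give each element a nonnegative, continuous, nondecreasing latency ℓₑ. An *equilibrium* for a demand τ > 0 is a load x ∈ τ·conv 𝒞 composed of members of minimum weight for ℓ(x). This minimum weight λ is its cost. We call 𝒞 *immune* if lowering the latencies or the demand never raises λ.

Equilibria are the minimizers of Σ ∫₀^{xₑ} ℓₑ, see [3]. We use the standard consequences: λ is unique, it is continuous in ℓ, and it is the derivative of the convex optimal value Φ(τ).

**Lemma 3.** *Assume (P). For positive, strictly increasing, piecewise linear latencies, the equilibrium load is nondecreasing in τ. Moreover 𝒞 is immune.*

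*Proof.* The load x(τ) is unique, continuous and piecewise linear. Consider an interval on which the optimal face F and the slopes aₑ of the latencies are fixed. The derivative d of the load lies in aff F, and the vector (aₑdₑ) is constant on F. So d minimizes Σ aₑdₑ² on aff F, and d ≥ 0 by (3).

For immunity it suffices, by approximation, to compare two such latencies ℓ⁰ ≤ ℓ¹. Let xˢ(τ) be the equilibrium for (1−s)ℓ⁰ + sℓ¹. The envelope theorem gives

Φ¹(τ) − Φ⁰(τ) = ∫₀¹ Σₑ ∫₀^{xₑˢ(τ)} (ℓₑ¹ − ℓₑ⁰)(t) dt ds.

This is nondecreasing in τ, so λ¹ ≥ λ⁰. Also λ is nondecreasing in τ because Φ is convex. □

**Lemma 4.** *If (P) fails, then 𝒞 is not immune. There are also linear costs and two targets whose optimal solutions are unique and not nested.*

*Proof.* Let d ∈ aff F have minimal support, with d_z < 0. The zero coordinates of d determine a line in span F. So on span F the form x_z − d_zτ is a combination of independent such coordinates. Hence τ = ux for a vector u with u_z < 0, where the coordinates in the support U of u are independent on span F. Take w with F(w) = F and minimum weight λ. Take x in the relative interior of F.

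On U use original weights wₑ/2 and unit costs xₑ. Elsewhere use original weights wₑ and unit costs xₑ + 1. For small ε ≥ 0, the vector w + εu is optimal for λ + ε by (2). Complementary slackness and independence make it unique. Its coordinate z decreases with ε.

Next choose b ∈ span F with τ(b) = 0, and bₑ = 1 whenever uₑ > 0. Put ℓₑ(t) = wₑ + max(uₑ,0)·max(t − xₑ, 0). Then x is an equilibrium of cost λ. Lower ℓₑ to wₑ + εuₑ wherever uₑ < 0. Now x + εb is an equilibrium of cost λ + ε. □

## 3. FACES AND THEIR WALLS

Until Subsection 3.4 we assume (P). This condition passes to the clutter of members that avoid a given set; we call this *deleting* the set. It also passes to pieces, since a piece arises by deletion and by dropping repeated or constant coordinates.

### 3.1. The two types of walls

A *wall* of a face is a facet with the same support. We write f(V) for the flow through a subnetwork V.

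**Lemma 5.** *Every wall has one of the following forms.*

*Type 1: f(S) ≥ γf(T), where γ > 0 and S, T are disjoint nonempty sets of branches of one parallel node. In the network of the wall, S|T becomes S·T.*

*Type 2: f(S₁) ≥ f(S₂), where S₁|T₁ and S₂|T₂ are two factors of one series node. In the network of the wall, they become (S₁·S₂)|(T₁·T₂).*

*Proof.* Let n ≥ 0 define the wall, where n is a linear form in the flow. The wall contains a positive flow, so n takes both signs on paths. Call two paths adjacent if they differ by one cycle. We make two observations.

(i) If P and P′ are adjacent and n(P) ≠ n(P′), then n(P)n(P′) ≤ 0. Indeed, the zero of n on the line PP′ has minimal support in the affine hull of the wall, so it is nonnegative.

(ii) Suppose also that P and P′ differ inside a series branch V, and that Q replaces their part in V by a path of a sibling branch. Then n(Q) = 0. Indeed, the zero of n of the form Q + t(P − P′) has minimal support, which forces t = 0.

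Say that a node *varies* if n is not constant on its paths. Suppose that two factors of a series node vary. Choose adjacent paths in each, with differences α, β > 0. With any completion, the four resulting paths have values t, t+α, t+β and t+α+β. By (i), t+α = t+β = 0.

This holds for all choices. So the completion does not matter, and each factor takes two values, with the same gap. By (ii), no branch of these factors varies, and n vanishes on the paths that avoid the series node. This is type 2.

Otherwise descend from the root to a varying parallel node with no varying branch. By (ii), n vanishes on the paths that avoid it. On the other paths n depends only on the branch. By (i) it has one positive and one negative value. This is type 1. □

We say that a wall of type 2 *links* its two factors.

### 3.2. Modules

**Lemma 6.** *Let V be a subnetwork of a face F. Suppose that each wall inequality either involves only V, or depends on V only through f(V). Then V is a module of F, and f(V) takes only one nonzero value on members. This applies to every series branch, and to every set of factors of a series node that is not linked to the remaining factors.*

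*Proof.* The points of F are obtained by choosing a point of an outer polytope, in which V is a single edge, and multiplying its flow f(V) by any point of a fixed inner polytope. Every outer vertex with f(V) > 0 combines with every inner vertex to give a vertex of F. These are all 0/1 vectors, so f(V) is the same for all of them. □

In particular, the flows in a root factor with two branches are 0 or 1 on members. Such a factor has no wall of type 1 between its branches.

**Lemma 7.** *Let Σ cover Π, and suppose that some element is in all members of Π but not in all members of Σ. Let V be a root factor of Π. Every homogeneous linear equation supported in V that holds on Π also holds on Σ. Measured in the scale of Π, the flow through V can exceed 1 on Σ only if Π is a wall of type 1 with V ⊆ S.*

*Proof.* The element becomes a root factor on passing to Π. This cannot happen for a wall of type 2. So either a root factor S|T becomes S·T, or a root factor with two branches loses one of them. In both cases V is already a subnetwork of Σ, with the same scale up to a common factor. In the second case its flow is at most 1. In the first case only the flow through S can increase. □

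### 3.3. Path families and blockers

A face is a *path family* if all its members are paths of its network. Then sₑ = 1, all its walls have type 2, and all its faces are path families. No member meets both parts T₁ and S₂ of a wall. This has the following consequence.

(5) If the links connect all root factors of a path family, the same holds in each of its faces with the same support.

Indeed, by Lemma 6 the smaller face would otherwise be a product, and it would contain a forbidden pair.

For a full face G, put

G\* = {w ≥ 0 : w(C) = 1 for C ∈ G, w(C) ≥ 1 for C ∈ 𝒞}.

The facets of G\* that contain a positive point correspond to the faces covering G.

**Lemma 8.** *Suppose that all faces of 𝒞 are path families. Then its blocker satisfies (P), and all faces of the blocker are path families. For a full face G, the polytope G\* is a full face of the blocker. Its network is that of G with series and parallel exchanged.*

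*Proof.* Let R be a bounded face of {w ≥ 0 : w(C) ≥ 1 for C ∈ 𝒞}. Let J be the set of coordinates vanishing on R, and let 𝒜 be the family of members tight on R.

Every point of conv 𝒜 dominates a point of some face of 𝒞 contained in 𝒜, and agrees with it outside J. So one such face F has the same affine hull as 𝒜 after projection onto E∖J. Since R is bounded, E∖J is in the support of F.

Therefore aff R consists of the vectors that vanish on J and give weight 1 to all paths of F. These are the unit flows of the exchanged network that vanish on J. Those of minimal support are paths. In particular all vertices of the polyhedron are integral, so they are the members of the blocker. The assertions follow. □

### 3.4. The basic clutters

**Lemma 9.** *Clutters obtained from basic clutters by substitution satisfy (P). A face of a clutter of type (b) is a graph whose vertices have been replaced by disjoint sets. All faces of a clutter of type (c) are path families.*

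*Proof.* We use Lemma 1. Substitution of faces corresponds to substitution of networks, so it suffices to consider basic clutters.

A face of a matroid is a matroid. Its network has one parallel class for each connected component, and these are in series.

The network of a graph is the parallel composition of those of its components. A nonbipartite component gives one parallel class. A bipartite component gives two parallel classes in series.

In type (b), let vc and v′c′ be edges leaving a clique Q, with v ≠ v′ in Q. Their two members together weigh strictly more than the two members Q and σ(c) ∪ σ(c′). So in a face at most one vertex v of Q has edges leaving Q. The face is then a graph in which Q is an edge between Q − v and {v}.

If the clutter is bipartite, these graphs are bipartite and hence path families. Lemma 8 now handles type (c). □

## 4. THE CASE OF A SINGLE FACE

Call a face *standard* if each of its pieces is a matroid, a nonbipartite graph or a path family. A wall of a standard face comes from a wall of one piece, in one of these ways.

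- For a matroid, it has type 1 and S ∪ T is the support of the piece. The wall is a direct sum of connected matroids on S and T, of ranks r_S and r_T, and γ = r_S/r_T.
- For a nonbipartite graph, it has type 1 with γ = 1. The set T is stable, S is its set of neighbors, and S ∪ T is the only bipartite component of the wall. We put r_S = r_T = 1.
- For a path family, it has type 2, and no member meets both Sᵢ and Tᵢ.

A wall of type 1 is *closed* if S ∪ T is the support of its piece, and *open* otherwise.

For a closed wall, S has at least two blocks. The traces of the wall on S arise by substitution from a connected matroid of rank r_S. The same holds for T, unless T is a single block and r_T = 1. When there are at least two blocks, the rank is determined by the traces, because the proper modules of a connected matroid are sets of parallel elements.

**Lemma 10.** *Under (P), every face is standard.*

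*Proof.* We use induction on the number of elements plus the number of members. We may assume that the face F is prime, that its support is E, and that its proper faces are standard. By Lemma 6 its network has no series branch. So it is a single parallel class, or a series of parallel classes connected by links.

**Case 1: there are several classes.** Let G be a wall of type 2. We claim that no member of F meets both S₁ and T₁.

In G, the branch S₁·S₂ is a module with flow 0 or 1. Since G is standard, this module is either a product of S₁ and S₂, or a path family on blocks that lie in S₁ or in S₂. So each s ∈ S₁ lies in a module M ⊆ S₁ of G with flow 0 or 1. The inequality x_s ≤ f(M) follows from nonnegativity and the walls n ≥ 0 of G inside M, which have type 1.

Each such wall extends to a wall n + t(f(S₁) − f(S₂)) ≥ 0 of F. Let α and −β be the nonzero values of n on paths. If t ≠ 0, the extension has type 2. On the first class it takes the values α+t, −β+t and 0. Having only two values forces |t| ∈ {α, β}, while equal gaps force |t| = α+β. So t = 0.

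Hence x_s ≤ f(S₁) on F, which proves the claim. The same holds for S₂ and T₂.

Now split each class into the connected components of the traces of the members on it. Walls of type 2 do not split a component. A wall of type 1 is a facet of the cone of these traces, so it involves only one component. By Lemma 6 the components are modules, hence singletons. So F is a path family.

**Case 2: there is one class.** Then F spans a hyperplane ux = 1 with u > 0. Suppose that F is not a matroid. A 0/1 polytope whose edges all exchange one element for another is a matroid [14]. So F has an edge {K ∪ X, K ∪ Y}, with K, X, Y disjoint and |X| ≥ 2. Choose it with h = u(X) minimum.

Let 𝒩 = {C∖K : K ⊆ C ∈ F}. Let M be the connected component of 𝒩 that contains X, and let 𝒩_M be the family of its members. Call the edge *guarded* if Y is outside M. Among the edges with minimum h, choose a guarded one if possible.

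By the choice of h, the members of 𝒩 containing any fixed element form a matroid. So all members of 𝒩_M have the same size r ≥ 2.

If r ≥ 3, then 𝒩_M is a matroid. This is a local-to-global argument of the kind used in [5]. Call two elements adjacent if they lie in a common member. Nonadjacent elements a and c with a common neighbor b are parallel in the matroid at b. The neighbors of a are connected in the matroid at a, so every one of them is also a neighbor of c. Hence adjacency is complete multipartite. This gives the augmentation axiom for sets I and J with |I∖J| = 1 and |J∖I| = 2 when they are disjoint, and the matroid at a common element gives it otherwise. These instances suffice [17, Chapter 39].

If K is empty, primality gives M = E, so F is a graph and we are done. Assume that K is nonempty. We shall show that M is a module, a contradiction.

Call a face 𝒟 of 𝒩 *split* if it is disconnected. Its support is then one root factor of K·𝒟. Lemma 7 and (S) give the following.

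(6) Let n be a linear form supported in M. Suppose that it is nonnegative on 𝒩, zero on a split face 𝒟, and has nonnegative coefficients outside the support of 𝒟. Then n ≥ 0 on F.

In the guarded case, 𝒩_M ∪ {Y} is split. In the unguarded case, 𝒩_M is a graph that is not complete multipartite. So it has an edge cd and a third vertex a adjacent to neither end. Let S be the set of neighbors of a, and let T be the set of isolated vertices of M∖S. Then x(S) = x(T) defines a split face of 𝒩_M with support M.

In both cases (6) shows that a homogeneous equation of 𝒩_M holds on F. So there is none, and 𝒩_M spans ℝ^M.

*Step 1: a member that meets M has at least r elements in M.* In the guarded case, apply (6) to x(M) − r·x_g. The split face consists of Y and the members containing g.

In the unguarded case we have to exclude a trace {g}. Let S be the set of neighbors of g, and put T = M∖S.

- If T contains an edge, this edge and an edge at g form a split face. Then (6) gives x(S) ≥ x_g.
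- If T is stable, and some t ∈ T and s ∈ S are nonadjacent, then gs and an edge at t form a split face. Then (6) gives x(S) ≥ x(T).

In the remaining case all vertices of T have the same neighbors as g. None of the vertices a, c, d above is of this kind. So g is adjacent to c and d, and the traces {c} and {d} are already excluded.

Suppose that a member C has trace {g}. Delete M∖{g,c,d}. The resulting face is proper, hence standard. The triangle gcd arises from one of its pieces, with g, c, d in different blocks.

If this piece is a graph, then K together with the trace of C on its support is a member. This trace contains g, so it is an edge of 𝒩_M, a contradiction.

If the piece is a matroid, change C towards K ∪ {c,d} by basis exchanges and by changes inside blocks, removing the block of g first. On the way we meet a trace {c} or {d}, again a contradiction.

*Step 2: no member has more than r elements in M.* We begin with a general observation. Let 𝒟 be a face of 𝒩 whose support V is one root factor. Suppose that Σ covers K·𝒟 and has a member with u(C∩V) > h. By Lemma 7 and the remark after Lemma 6, K·𝒟 is a wall of type 1, with S = V and T = K′ ⊆ K.

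If Σ ≠ F, this wall is closed. All blocks of its piece then have the same weight, so

(7) 𝒟 arises by substitution from a connected matroid of rank r_S on at least two blocks, and u(K′) = h/r_S.

Now suppose that 𝒟 has a proper split face 𝒟′ with support V. Apply (7) to a face of Σ that covers K·𝒟′ and leaves K·𝒟. Here r_S = 1. So, even if Σ = F,

(8) u(K′) = h, and Σ has a member (K∖K′) ∪ X′ ∪ Y′ with X′, Y′ ∈ 𝒟′ disjoint.

Suppose that x(M) ≤ r fails on F. By (S) it fails on a face Σ covering K·𝒩_M. Let K′ be as above.

In the guarded case Σ omits Y, so (7) applies. Since 𝒩_M is connected, u(K′) < h. Put 𝒟 = 𝒩_M ∪ {Y} and V = M ∪ Y. The inequality u(C∩V) ≤ h fails among the members containing K∖K′. By (S) it fails there on a face covering K·𝒟, whose set T is contained in K′. A wall of 𝒩_M together with Y is a proper split face of 𝒟 with support V. So (8) gives u(T) = h, a contradiction.

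In the unguarded case (7) is impossible, so Σ = F and K = K′ is one element. By (8), {X′ ∪ Y′, K ∪ Y′} is a guarded edge with the same value of h. This contradicts our choice.

*Step 3: M is a module.* The members meeting M form the proper face Ψ defined by x(M) = r. Since 𝒩_M spans ℝ^M, the elements of M are parallel edges in the network of Ψ. Their total flow is constant, so they form a root factor. Since Ψ is standard and 𝒩_M is connected, no wall links this factor to another. By Lemma 6, M is a module of Ψ, and hence of F. □

## 5. COMBINING THE FACES

We continue to assume (P).

### 5.1. Forks

**Lemma 11.** *Every maximal face F is full, and F(w) = F for every positive w that is constant on F. Any two maximal faces are joined by a sequence of maximal faces in which consecutive ones share a full face.*

*Proof.* Among the positive vectors constant on F, those with F(w) = F form an open set. By maximality this set is also closed, so it contains all of them.

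For a > 0, let x(a) minimize Σ aₑxₑ² on conv 𝒞. We claim that x(a) > 0. Given a member B, choose w with F(w) = {B}, and put ℓₑ(t) = max(wₑ + aₑt/2, aₑt). The equilibrium is τB for small τ and τx(a) for large τ. By Lemma 3, x(a) is positive on B.

Let x be in the relative interior of a maximal face F = F(w). By the first paragraph, its members remain minimum when w is set to zero outside its support. So x = x(a), with aₑ = wₑ/xₑ on the support. Hence F is full.

Likewise, the positive points lying on faces are exactly the points x(a). They form a connected set, which proves the last assertion. □

Let G be a full face. Divide the faces covering G into *groups*, by the equivalence relation generated by lying in a common face. Call G a *fork* if there are at least two groups. Two maximal faces are joined by a *step* at G if they contain covers from different groups.

Any two maximal faces containing G are joined by a sequence of steps. This follows by downward induction on G: use the induction hypothesis within a group, and one step between groups. By Lemma 11, all maximal faces are connected by steps.

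Let Ω be the set of positive w with w(C) = 1 on G. Let p(V) be the weight of a unit flow through a subnetwork V of G. A point of Ω amounts to an independent choice, at each series node, of positive proportions among the values p of its factors. By Lemma 5, each cover of G gives a facet of G\* of one of these forms:

(9) p(S) ≥ γp(T), where S and T are disjoint sets of factors of a series node X;

(10) p(S) + p(R) ≥ p(X), where X and Y are sibling series branches, and S and R are nonempty proper sets of factors of X and Y respectively.

These correspond to types 1 and 2. In (10), S = S₁ and R = T₂.

**Lemma 12.** *At a fork, either all covers have form (9) with the same X, or all have form (10) with the same X and Y. Consider two covers in different groups, and mark the data of the second with primes.*

*In the first case T ⊆ S′ and T′ ⊆ S. If both are equalities, then γγ′ < 1.*

*In the second case S ∪ S′ = X and R ∪ R′ = Y, and one of S∩S′ and R∩R′ is nonempty.*

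*Proof.* The points of Ω that violate a given facet form a convex set. Suppose that two such sets meet. Project their union to the boundary of G\* from an interior point. The image is connected, lies in Ω and meets both facets. So the two covers are in one group.

Hence inequalities from different groups cannot be violated together. An inequality (10) can be violated by choosing the proportions at either of its nodes, whatever they are at the other. So the two inequalities involve the same nodes.

For (9), suppose that a factor of T is outside S′. Violate the second inequality, and then make this factor very heavy. This violates both. For (10), a very heavy factor outside S ∪ S′, or outside R ∪ R′, violates both. The remaining assertions hold because G\* has interior in Ω. □

### 5.2. Crossing a fork

In Lemmas 13 to 16 we assume, as an induction hypothesis, that every clutter with (P) and fewer elements is obtained from basic clutters by substitution.

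**Lemma 13.** *Let F and F′ be joined by a step at G. Then G arises from F by replacing exactly one piece N by a face, and likewise from F′ by replacing a piece N′. The pieces of F and of F′ have the same supports. Moreover:*

*In case (9), N and N′ are nonbipartite graphs, G is an open wall of both faces, S ∪ T = S′ ∪ T′ = X, and S∩S′ is nonempty.*

*In case (10), N and N′ are path families, and X ∪ Y is a union of root factors of each.*

*Proof.* **Case (9).** Take covers F₁ and F₂ from different groups.

Suppose that G is a closed wall of both. Then S and S′ are single factors, so T′ = S and T = S′. Ranks are determined by traces, so r_T ≤ r_{S′} and r_{T′} ≤ r_S. This gives γγ′ ≥ 1, contradicting Lemma 12.

So assume that G is an open wall of F₁. Then X = S ∪ T and γ = 1. Let U be any nonbipartite component of the corresponding wall of the piece of F₁. We claim that G is an open wall of F₂, and that U is also a component there.

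Suppose not. Then U is disjoint from the piece N₂ of F₂ that carries the wall, since the components in question are all composed in parallel with X in G.

Choose a member K ∪ X₀ of G, where X₀ is its nonempty trace on X, so that F₁ has a member K ∪ (X₀∩S) ∪ c with c ⊆ U. Choose a member K ∪ c ∪ d of G with d ⊆ U. Delete U∖(c ∪ d), which is nonempty. By induction, the resulting clutter is a substitution of basic clutters.

The restriction of F₁ has a piece containing X ∪ c ∪ d, which is a graph and not a matroid. The restriction of F₂ still has the piece N₂, which has a wall of type 1. Both pieces put T and T′ in different blocks. So they arise from faces of the same basic clutter B. By Lemma 9, B has type (b).

Thus N₂ is a connected component of a graph that is a face of B, and γ′ = 1. Since X lies in the support of B, it lies in this component. If the wall of N₂ were closed, we would have S′ ∪ T′ = X and S′ = T. Then T′ = S and γγ′ = 1, which is impossible. So the wall is open and S∩S′ is nonempty.

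Now X₀ is split into two ends in two different ways. So it corresponds to an inverted clique of B, and X₀∩S and X₀∩S′ correspond to σ(v) and σ(v′) with v ≠ v′. The face F₂ has a member K ∪ (X₀∩S′) ∪ c′, with c′ in a nonbipartite component other than U. By the definition of type (b), K ∪ c ∪ c′ contains a member.

If F(w) = G, then w(c) = w(c′) = w(X₀)/2. So K ∪ c ∪ c′ belongs to G. It joins two different components, a contradiction. The claim is proved.

It follows that all walls at the fork are open, and that covers from different groups have the same nonbipartite components.

Each piece of F that changes in G gives a cover of G, so X is a union of at least two of its blocks. Hence there is only one such piece N, and it is a nonbipartite graph. Its face in G has no bipartite component besides X, since the facets of G\* involve only X. So G is a wall of F.

The supports of the pieces of F are obtained from those of G by discarding X and the components U, and adding the union of all these sets. The same holds for F′.

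**Case (10).** As above, only one piece N changes, say to N₀, and X ∪ Y is a union of its blocks. It is not a matroid, since matroids have no walls of type 2.

If N were a nonbipartite graph, two covers inside F would have complementary sets S or complementary sets R. A cover from another group would then have S′ = X or R′ = Y, by Lemma 12. So N is a path family. Call its root factors *classes*.

The equations of F\* inside G\* involve only the factors of X and Y. So passing from G to F keeps these factors as subnetworks, and rearranges the network only inside X ∪ Y. Hence X ∪ Y is a union of classes, and each factor of X or Y lies in one class.

By (5), the support Z of N is determined by G. It consists of X ∪ Y and, if X|Y is a whole factor in G, the factors connected to it by links.

A piece of N₀ either has support Z, or lies inside X or Y, say X. In the latter case it links two factors of X that lie in different classes. Some cover of G separates these two factors. If one of them were not alone on its side, that side would be a series branch of the cover, hence a module of G. This is incompatible with the link. So X consists of these two factors, and the piece has support X.

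Neither X nor Y is a module of F. Therefore the supports of the pieces of F are those of G, with Z added and with X and Y discarded. The same holds for F′. □

**Lemma 14.** *A set that is a module of every maximal face is a module of 𝒞. Consequently, if 𝒞 is prime, each maximal face has exactly one piece, and its support is E.*

*Proof.* Let Z be such a set. For a member C meeting Z, call C∖Z its outer part.

Take a face F(w) that meets Z, and vary w only on Z. The positive choices for which some minimum member meets Z form a connected set, which contains all sufficiently small vectors. Since Z is a module of each face, the family of outer parts of the minimum members is locally constant on this set. So it is constant.

Let O and O′ be two of these outer parts, and let O ∪ X be any member with outer part O. Take weights that are small on Z and much smaller on X. Then O ∪ X is minimum, so O′ ∪ X is a member.

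Thus outer parts that occur in a common face admit the same traces. By Lemma 11 all outer parts do, and Z is a module.

By Lemma 13 this applies to the support of every piece. If there were no piece, there would be no step. Then 𝒞 would be a single face and would not be prime. □

### 5.3. Faces that are graphs

**Lemma 15.** *If 𝒞 is prime and the piece of every maximal face is a graph, then 𝒞 has type (b).*

*Proof.* Call the branches of the root factors of a maximal face its *vertices*. The face is a connected graph on its vertices, and is not a star. By Lemma 11,

(11) if w > 0 gives weight 1/2 to every path through every vertex of a maximal face, then w(C) ≥ 1 for all C ∈ 𝒞.

Consider a step. Call X *active* if S∩S′ is nonempty. In case (10), also call Y active if R∩R′ is nonempty. Every step has an active set.

If X is active, then S and S′ have several factors each. So each is a single vertex of its face, which we call the *center*. The set X∖S consists of all leaves attached to S in the first face, and X∖S′ consists of all leaves attached to S′ in the second. These two sets are disjoint.

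Vertices outside the active sets do not change in the step. Members that lie inside an active set, or that avoid all active sets, belong to both faces.

We claim that every sequence of steps F₀,…,F_t has these properties.

1. Any two active sets are equal or disjoint.
2. In each Fᵢ, each active set Q consists of a center and a nonempty union aᵢ of leaves attached to it. The set aᵢ changes only at steps where Q is active.
3. For fixed Q, any two of the sets aᵢ are equal or disjoint.

This holds for t = 1. Let t ≥ 2, and assume it for F₀,…,F_{t−1} and for F₁,…,F_t.

For 1, it remains to consider a set Q active only at the first step and a set Q′ active only at the last. If they meet, they have the same center in F₁. The leaves in Q are all the leaves at this center in F₁, and the leaves in Q′ are all the leaves at it in F_{t−1}. By 2 each set contains the other, so Q = Q′. It follows from 1 that members inside an active set belong to all Fᵢ.

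For 2, by symmetry it remains to consider F_t and a set Q that is active only at the first step. We must exclude a member A ∪ B of F_t, where A ⊆ a₁ and B lies in the center of another active set. The set B is a proper subset of a member of F₀. In F₀, the set a₁ is a proper set of factors of the center of Q. So in (11) for F₀ we can keep w(B) < 1 fixed and make w(A) arbitrarily small. This is a contradiction.

For 3, it remains to compare a₀ and a_t when Q is active at both end steps. Suppose that a_t meets a₀ and is not contained in it. In (11) for F₀, put almost all the weight of Q on a_t.

The center Q∖a_t has a neighbor outside Q in F_t. A path through this neighbor weighs less than 1, since it either belongs to an unchanged vertex or is a proper subset of a member of F₀. So some member weighs less than 1, a contradiction. By symmetry the claim is proved.

Take a sequence that visits all maximal faces. The following sets are modules of every maximal face: the sets aᵢ, the remainder of each active set, and the vertices outside the active sets. By Lemma 14 the nonempty ones are singletons.

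So each active set Q has at least three elements, and each of its centers has the form Q − v. Thus 𝒞 consists of the sets σ(u) ∪ σ(v) for the edges of a graph H in which the active sets are cliques.

Finally, let vc and v′c′ be edges leaving Q, with v ≠ v′. Suppose that c and c′ are equal or nonadjacent. Give weight 1 to each element of Q, total weight 1 to each of σ(c) and σ(c′), and large weights to everything else. Both edges then give minimum members, so they lie in one maximal face. This is impossible, since Q has only one center there. □

### 5.4. The characterization

**Lemma 16.** *Let 𝒞 be prime, and let all its faces be path families. If some maximal face has at least three root factors, then 𝒞 has type (c).*

*Proof.* Let F be that face, with k ≥ 3 root factors. By (5) we can repeatedly pass to a wall that links two root factors. We end at a full face G with network (X₁⋯X_k)|(Y₁⋯Y_k), where the Xᵢ|Yᵢ are the root factors of F.

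Inside G\*, the face F\* is defined by the equations p(Xᵢ) = p(Yᵢ), and has codimension k − 1 ≥ 2. So two of the facets containing it split each of the two branches in different ways.

Call a full face *wide* if it has exactly two root factors, each of which is split in at least two ways by links. By Lemma 8, G\* is a wide face of the blocker ℬ. This blocker is prime and satisfies (P), and its faces are path families. We work in ℬ from now on.

A cover of a wide face is wide. Indeed, the cover merges two branches of a parallel node, while each root factor has at least three branches. So the root factors remain, and the links between them extend to the cover. Hence ℬ has a wide maximal face.

A step from a wide maximal face also leads to a wide face. In such a step X ∪ Y = E, and we may assume that S∩S′ is nonempty. Then S is a single branch, so some link splits the rest Y∖R of its root factor. The vertices in Y∖R have all their neighbors in R. So the graph on Y is not complete bipartite, and Y has exactly two factors, which are linked.

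The new face therefore has two root factors. The link inside Y extends to it, and splits both root factors differently from the wall used in the step.

So all maximal faces of ℬ are bipartite graphs. By Lemma 15, ℬ has type (b).

Choose one vertex v in each clique Q. Give weight 1/2 to v, total weight 1/2 to Q − v, and weight 1/2 to every vertex outside the cliques. All edges among the chosen vertices and the vertices outside the cliques then lie in one face. This face is a path family, so they form a bipartite graph. Thus ℬ is bipartite. □

We can now state the result.

**Theorem 1.** *For a clutter 𝒞 the following are equivalent.*

1. *𝒞 is greedy.*
2. *For all positive original weights, all nonnegative linear costs and all λ < λ′, problem (1) has optimal solutions w ≤ w′ for λ and λ′.*
3. *The nonatomic congestion game with one population and strategy set 𝒞 is immune to Braess's paradox.*
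4. *𝒞 is obtained by substitution from bases of matroids, graphs with inverted cliques, and blockers of bipartite graphs with inverted cliques.*

*For these clutters, every greedy step (4) preserves optimality.*

*Proof.* By Lemmas 2, 3 and 4, each of the first three statements is equivalent to (P), and (P) implies the last sentence. By Lemma 9, statement 4 implies (P).

We prove the converse by induction on |E|. Clutters with at most two elements are matroids, and (P) passes to pieces. So we may assume that 𝒞 is prime. By Lemma 14, each maximal face has exactly one piece.

If one of these pieces is a matroid of rank at least three, then by Lemma 13 no step leaves its face. So 𝒞 is that face and has type (a).

If one piece is a nonbipartite graph, then by Lemma 13 all of them are. So 𝒞 has type (b) by Lemma 15.

Otherwise all faces are path families. If every maximal face has two root factors, then 𝒞 has type (b) by Lemma 15. If not, it has type (c) by Lemma 16. □
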